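# Domains on Which Enumerable Classes of Recursive Real-Valued Functions Are Inferable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirowatari and Arikawa proved that a recursively enumerable class of recursive real-valued functions is approximately inferable if its members are defined on one rational interval. This paper replaces that hypothesis by a necessary and sufficient one. We allow the domain to vary with the function, and determine exactly those sequences of domains over which every recursively enumerable class is approximately inferable from data lying inside the domain.

We solve the same problem for identification in the limit from arbitrary data. Over any sequence of domains, either every recursively enumerable class can be identified exactly, or some such class cannot be inferred even up to a bounded error. For enumerable families of finite unions of rational intervals, both characterizations reduce to geometric conditions.

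## 1 Introduction

This paper studies how the domains of real-valued functions affect their inference from numerical data. A datum consists of two rational intervals, one containing an argument and the other containing the value of the target function there. An inference machine reads such data and has to converge to an algorithm for the target or for an extension of it.

Hirowatari and Arikawa [8] introduced this model on the basis of Gold's identification in the limit [7]. They called the inference *approximate* if each guess also fits the data read so far, up to twice their error bounds. Their main result [8, Theorem 7] says that every recursively enumerable (r.e., for short) class on a common rational interval is approximately inferable. That theorem uses only data whose argument intervals lie inside the domain. We call these *inner* data. For a closed interval they also handle arbitrary data [8, Theorem 4].

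Some hypothesis on the domains is needed, since the same authors later found an r.e. class that is not inferable in the limit [9]. The model was developed further in [2], and reliable and refutable inference were compared in [10]. To our knowledge, the boundary between the positive result of [8] and the negative result of [9] has not been determined.

We determine it here. For an arbitrary effective sequence of domains, we show that all r.e. classes over it are approximately inferable from inner data if and only if the sequence has what we call a *fence*. A fence is an enumerable system of warnings that the data may have left a given domain. For a common domain of any shape the empty system is a fence, so the theorem of [8] is a special case. We then give an exact condition for identification from arbitrary data, and show that tolerating a bounded error does not weaken it. This condition fails already for the two domains $(0,1)$ and $[0,1]$.

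Several classical ideas enter the proofs. Our machines refine identification by enumeration [7], with the covering test of [8]. The negative results use locking sequences [4], the device of joining simple functions to diagonal ones, and the familiar observation that consistency forces a machine to react to new data (see [4, 11]). The geometric condition in Section 6 is a form of Angluin's tell-tale condition [1].

Sections 2 and 3 fix the model. Section 4 contains the main theorem on approximate inference. Section 5 treats identification from arbitrary data, and Section 6 treats finite unions of rational intervals. Section 7 discusses related work and the remaining cases.

## 2 Recursive Real-Valued Functions

A *cell* is an interval $[p-\alpha,p+\alpha]$ with rational $p$ and rational $\alpha>0$. Its length is written $|J|$. A *figure* is a finite, possibly empty, union of cells. The components of a figure are cells. We fix effective one-to-one codings of all finite objects by natural numbers, and write $\#X$ for the code of $X$. Interior and closure are denoted by int and cl.

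**Definition 1** *Let $S\subseteq\mathbb R$ be a nonempty union of cells. An algorithm $\mathcal A$ from cells to cells computes $h:S\to\mathbb R$ if the following conditions hold:*

1. *If $\mathcal A(J)$ is defined, then $J\subseteq S$ and $h(J)\subseteq\mathcal A(J)$.*
2. *For each $x\in S$ and $\varepsilon>0$, the value $\mathcal A(J)$ is defined and shorter than $\varepsilon$ for every sufficiently short cell $J$ with $x\in J\subseteq S$.*

*Such an $h$ is a recursive real-valued function.*

This is the notion of [8], with the domain taken to be the set of points about which the algorithm gives information. The algorithm determines $h$, and $h$ is continuous on every cell in $S$. We note the following fact.

$(*)$ Each $x\in S$ lies in arbitrarily short cells $B\subseteq S$ that contain all sufficiently short cells $J$ with $x\in J\subseteq S$.

Indeed, if $x$ is interior to $S$, take a neighborhood of $x$. Otherwise all these $J$ have $x$ as an end point and lie on the same side of it.

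In [8] an algorithm stops on every input, with or without an output. This makes no difference. On input $J$, run $\mathcal A$ for at most $1/|J|$ steps on each cell $B\supseteq J$ with $\#B\le 1/|J|$, and return the shortest value obtained, if any. By $(*)$ this computes the same function.

The next lemma is a version of [8, Proposition 2].

**Lemma 1** *Let $\mathcal A$ compute $h:S\to\mathbb R$, let $\varepsilon>0$ be rational, and let $X$ be a finite union of cells and rational points. Search for finitely many cells $B$ that cover $X$, each meeting $X$ and satisfying $|\mathcal A(B)|<\varepsilon$. The search stops if and only if $X\subseteq S$.*

**Proof.** If it stops, then $X\subseteq S$ by condition 1. If $X\subseteq S$, condition 2 gives for each $x\in X$ such a cell containing a neighborhood of $x$ in $X$. Finitely many of them cover the compact set $X$. □

**Definition 2** *A schedule of $S$ is a recursive sequence of figures $C_0\subseteq C_1\subseteq\cdots$ with union $S$ such that every cell in $S$ lies in some $C_s$. A domain sequence $\mathcal S=(S_i)_{i\in\mathbb N}$ is a sequence of nonempty sets with schedules $(C_{i,s})_s$ that are recursive uniformly in $i$.*

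*An r.e. class over $\mathcal S$ is a class of functions $h_{i,k}:S_i\to\mathbb R$ computed by a recursive double sequence of algorithms $\mathcal A_{i,k}$.*

By Lemma 1, the domains of any recursive sequence of algorithms for functions $h_0,h_1,\dots$ form a domain sequence. Putting $h_{i,k}=h_i$, we see that every r.e. class is covered by Definition 2.

A *polygon* is a continuous piecewise linear function on $\mathbb R$ with finitely many vertices, all rational, and with bounded support.

**Lemma 2** *Let $(C_s)$ be a schedule of a nonempty set $S$, and let $(g_s)$ be a recursive sequence of polygons with $g_{s+1}=g_s$ on $C_s$. The function $h:S\to\mathbb R$ that equals $g_s$ on $C_s$ is a recursive real-valued function, and an algorithm for it is obtained uniformly.*

**Proof.** On input $J$, wait for an $s$ with $J\subseteq C_s$, and output $[\min g_s(J)-|J|,\ \max g_s(J)+|J|]$. Condition 1 is clear. Condition 2 follows from $(*)$, because $h$ agrees with a single polygon on each cell in $S$. □

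In particular, the restrictions $g|S_i$ of all polygons form an r.e. class over $\mathcal S$.

To *place a peak $v$* on a cell $B$ means to redefine a polygon on $B$ as follows. The values at the end points are kept, the value at the midpoint becomes $v$, and the function is linear on the two halves. We shall use repeatedly that, if $\operatorname{int}J$ meets $C_{s+1}\setminus C_s$, then their intersection contains a cell.

## 3 Inductive Inference Machines

**Definition 3** *A datum of $h:S\to\mathbb R$ is a pair $(J,K)$ of cells such that $h(x)\in K$ for some $x\in J\cap S$. It is inner if $J\subseteq S$.*

*A presentation of $h$ is a sequence $\sigma=w_1,w_2,\dots$ of data of $h$ such that, for each $x\in S$ and $\zeta>0$, some term $(J,K)$ satisfies $x\in J$, $h(x)\in K$ and $|J|,|K|<\zeta$. It is inner if all its terms are inner.*

We call $J$ *the cell of* the pair $(J,K)$. The initial segment of $\sigma$ of length $n\ge0$ is $\sigma[n]$. The pairs with $J\subseteq S$ and $h(J)\subseteq K$ form an inner presentation. Hence every finite sequence of data extends to a presentation, and every finite sequence of inner data extends to an inner presentation.

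An *inductive inference machine* (IIM) is a partial recursive map from finite sequences of pairs of cells to programs. We fix an effective list $\mathcal M_0,\mathcal M_1,\dots$ of all IIMs.

**Definition 4** *Let $\mathcal T$ be a class of functions. The following conditions are required for every $h:S\to\mathbb R$ in $\mathcal T$ and every presentation $\sigma$ of $h$. In each case all $\mathcal M(\sigma[n])$ must be defined.*

1. *$\mathcal M$ infers $\mathcal T$ in the limit if $\mathcal M(\sigma[n])$ is eventually one fixed algorithm that computes an extension of $h$.*
2. *$\mathcal M$ approximately infers $\mathcal T$ if, in addition, each $\mathcal M(\sigma[n])$ computes a function $h_n$, and for each $(J,[q-\beta,q+\beta])$ in $\sigma[n]$ there is an $x\in J\cap S$ with $|h_n(x)-q|\le2\beta$.*
3. *$\mathcal M$ infers $\mathcal T$ with bounded error if there is a number $c$, which may depend on $h$ and $\sigma$, such that almost every $\mathcal M(\sigma[n])$ computes a function $h_n$ defined on $S$ with $|h_n-h|\le c$ on $S$.*

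*These are the criteria for inference from arbitrary data. For inference from inner data, only inner presentations are considered.*

The second criterion is that of [8]. The third requires neither convergence nor a correct guess, so it is implied by behaviorally correct inference [5].

Let $L(S)$ be the set of cells whose interior meets $S$. The sets $L(S_i)$ are uniformly r.e.

**Lemma 3** *Let $S$ be a nonempty union of cells. Any finitely many pairs $(J_l,K_l)$ with $J_l\in L(S)$ are data of $g|S$ for some polygon $g$. If all $J_l\subseteq S$, such a $g$ can be computed from the pairs alone.*

**Proof.** Each $J_l\cap S$ contains a cell. Choose distinct rational points $x_l\in J_l\cap S$, and let $g(x_l)$ be the midpoint of $K_l$. □

We use the following *test*, taken from [8]. Let $\mathcal A$ compute $f$, let $K=[q-\beta,q+\beta]$, and suppose that $X=J\cap\operatorname{dom}f$ is known as a finite union of cells and rational points. Cover $X$ by Lemma 1 with $\varepsilon=\beta$. We say that $f$ *passes* on $(J,K)$ if one of the values $\mathcal A(B)$ meets $K$.

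A function passes on each of its own data. If $f$ passes, then $|f(x)-q|\le2\beta$ for some $x\in X$.

**Lemma 4** *Let $h:S\to\mathbb R$ and $f$ be recursive real-valued functions with $S\subseteq\operatorname{dom}f$. If $f$ does not extend $h$, then every presentation of $h$ contains an inner datum on which $f$ fails.*

**Proof.** Both functions are continuous on each cell in $S$, so they differ at an interior point $x$ of $S$. Take a datum $(J,K)$ of the presentation with $x\in J$, $h(x)\in K$ and both cells short. Then $J\subseteq S$. Passing would give a $y\in J$ with $|f(y)-h(x)|\le\frac32|K|$. For sufficiently short cells this contradicts the continuity of $f$ at $x$. □

## 4 Approximate Inductive Inference

**Definition 5** *A fence for a domain sequence $\mathcal S$ is a uniformly r.e. sequence of sets $W_i$ of figures such that, for every $i$:*

- (F1) *If a figure $G$ is contained in some $S_j$ but not in $S_i$, then $G\in W_i$.*
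- (F2) *$S_i$ is not the union of a strictly increasing infinite sequence of figures from $W_i$.*

Thus $W_i$ warns of every possible departure from $S_i$. It may also give false warnings, provided that these do not exhaust $S_i$.

**Example 1** *If all $S_i$ are equal, then $W_i=\emptyset$ is a fence. If the relation $J\subseteq S_i$ is decidable, then $W_i=\{G\mid G\not\subseteq S_i\}$ is a fence.*

To obtain a fence from a machine, we turn its running time into a bound on the schedules. We do this in two settings at once. Below, $\tau$ is a finite sequence of pairs of cells and $J$ is a cell.

- (I) Data are inner. A *task* is a pair $(\tau,J)$ such that $J$ and all cells of $\tau$ lie in a single $S_j$.
- (II) Data are arbitrary, and all $S_j$ equal one set $S$. A *task* is a pair $(\tau,J)$ such that $J$ and all cells of $\tau$ belong to $L(S)$.

In both settings the tasks form an infinite r.e. set.

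**Proposition 1** *In either setting there is an r.e. class $\mathcal U$ over $\mathcal S$ with the following property. If $\mathcal M$ approximately infers $\mathcal U$, then there are functions $h_i:S_i\to\mathbb R$ in $\mathcal U$ and a partial recursive function $t(i,\tau,J)$, defined on all tasks, for which the following holds.*

*Let $(\tau,J)$ be a task with $S_i\cap\operatorname{int}J\not\subseteq C_{i,t(i,\tau,J)}$. In setting (I), assume also that $J\subseteq S_i$. Then at least one of these statements is true:*

1. *$\mathcal M(\tau)$ does not compute an extension of $h_i$.*
2. *$\mathcal M(\tau w)\ne\mathcal M(\tau)$ for some datum $w$ of $h_i$ with cell $J$.*

**Proof.** For each $e$ and $i$ we construct a function $d_{e,i}$ on $S_i$ by Lemma 2. Write $C_s=C_{i,s}$. We start with $g_0=0$ and two rational variables $a=0$ and $b=1$. The tasks are treated one at a time, in the order of a fixed enumeration. Stage $s$ has two steps.

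*Step 1.* Let $(\tau,J)$ be the first task not yet completed. Put
$$\beta=\frac{b-a}{8},\qquad v=\frac{a+b}{2},\qquad w=(J,[v-\beta,v+\beta]).$$
Run $\mathcal M_e$ on $\tau$ and on $\tau w$ for $s$ steps. If both computations stop, the task is completed, and we act as follows.

- If the outputs differ, set a *trap* $(J,v)$ and put $a:=v$.
- If the outputs are equal, put $b:=v-3\beta$.

*Step 2.* Consider the traps $(J,v)$ that have not yet sprung and for which $\operatorname{int}J$ meets $C_{s+1}\setminus C_s$. Choose a cell in each of these intersections, so that the chosen cells are pairwise disjoint. Obtain $g_{s+1}$ from $g_s$ by placing the corresponding peaks $v$ on them. These traps have now *sprung*.

The variable $a$ never decreases, $b$ never increases, and $a<b$ always holds. Also $g_s\le a$ throughout. Hence $d_{e,i}$ is bounded above by every value that $b$ ever takes.

Let $\mathcal U$ consist of all $d_{e,i}$ and all restrictions of polygons to the sets $S_i$. Suppose that $\mathcal M=\mathcal M_e$ approximately infers $\mathcal U$, and put $h_i=d_{e,i}$. By Lemma 3, each sequence $\tau w$ in Step 1 begins a presentation, of the appropriate kind, of a restricted polygon. So every task is completed. Let $t(i,\tau,J)$ be the stage at which this happens.

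Take a task as in the statement, and let $v,\beta,w$ be the values used for it.

Suppose that the two outputs differed. By assumption, $\operatorname{int}J$ meets $C_{s+1}\setminus C_s$ for some $s\ge t(i,\tau,J)$. Hence the trap springs, and $h_i$ takes the value $v$ in $J$. Thus statement 2 holds.

Suppose that the outputs were equal. Since $\mathcal M(\tau w)$ must fit $w$, the algorithm $\mathcal M(\tau)$ computes a function $f$ with $f(x)\ge v-2\beta$ at some $x\in J$. In both settings this $x$ can be taken in $S_i$. But $h_i(x)\le v-3\beta$. Thus statement 1 holds. □

Now we state the main result.

**Theorem 1** *Let $\mathcal S$ be a domain sequence. Every r.e. class over $\mathcal S$ is approximately inferable from inner data if and only if $\mathcal S$ has a fence.*

**Proof.** ($\Leftarrow$) Let $(W_i)$ be a fence and $\{h_{i,k}\}$ an r.e. class over $\mathcal S$. In the following machine a rejection is permanent.

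```
IIM: M
begin
  G := ∅;  n := 1;  output an algorithm for the zero function;
  repeat
    read w_n = (J, K);  G := G ∪ J;
    for each triple (i, k, m) with i, k, m ≤ n do begin
      find the least s ≥ n such that G ⊆ C_{i,s}
        or G is enumerated into W_i within s steps;
      if G ⊄ C_{i,s} then reject (i, k, m)
      else if h_{i,k} fails on one of w_1, ..., w_n then reject (i, k, m)
    end;
    if one of these triples has never been rejected
      then output A_{i,k} for such a triple of least code
      else output an algorithm for a polygon having w_1, ..., w_n as data;
    n := n + 1
  forever
end.
```

Let the input be an inner presentation of $h=h_{j,l}$, and let $G_n$ be the value of $G$ in round $n$. The figures $G_n$ increase and have union $S_j$. By (F1), every search for $s$ stops. A test is run only when all cells read so far lie in $S_i$, so it stops too. Every guess fits the data as Definition 4 requires, by the test or by Lemma 3.

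We claim that, for $i=j$, the search ends with $G_n\not\subseteq C_{j,s}$ in only finitely many rounds. If $(G_n)$ is eventually constant, this holds because $s\ge n$. Otherwise, infinitely many such rounds would give a strictly increasing sequence in $W_j$ with union $S_j$, contrary to (F2). Therefore $(j,l,m)$ is never rejected when $m$ is large.

Let $(i,k,m)$ be the triple of least code that is never rejected. The machine converges to $\mathcal A_{i,k}$. Since $G_n\subseteq S_i$ for all large $n$, we have $S_j\subseteq S_i$. Since $h_{i,k}$ passes on all the data, it extends $h$ by Lemma 4.

($\Rightarrow$) Take $\mathcal U$ from Proposition 1 in setting (I), a machine $\mathcal M$ for it, and the resulting $h_i$ and $t$.

Let $G$ be a figure contained in some $S_j$. Define $T_i(G)$ as the maximum of $t(i,\tau,J)$, where $J$ ranges over the components of $G$, and $\tau$ ranges over the sequences with $\#\tau\le\#G$ whose cells lie in $G$. The empty maximum is $0$. These finitely many pairs are tasks, so $T_i(G)$ can be computed. Put
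$$W_i=\{G\mid G\subseteq S_j\text{ for some }j,\text{ and }G\not\subseteq C_{i,T_i(G)}\}.$$
These sets are uniformly r.e. and satisfy (F1).

Suppose that (F2) fails, so that $G_1\subsetneq G_2\subsetneq\cdots$ lie in $W_i$ and have union $S_i$. List as $u_0,u_1,\dots$ all data of $h_i$ whose cell lies in some $G_n$. They form an inner presentation. We build sequences $\tau_m$ of such data, starting from the empty sequence $\tau_0$.

Given $\tau_m$, choose $n$ such that $G_n$ contains its cells and $\#G_n\ge\#\tau_m$. This is possible because the $G_n$ are distinct. As $G_n\in W_i$, some component $J$ of $G_n$ is not contained in $C_{i,t(i,\tau_m,J)}$. That figure is closed, so it does not contain $\operatorname{int}J$ either. Thus Proposition 1 applies. If its first statement holds, put $\tau_{m+1}=\tau_m u_m$. Otherwise put $\tau_{m+1}=\tau_m w u_m$, with $w$ from its second statement.

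The union of the $\tau_m$ is an inner presentation of $h_i$. On it $\mathcal M$ makes infinitely many wrong guesses or changes its guess infinitely often. This is a contradiction. □

By Example 1, Theorem 1 contains [8, Theorem 7]. The second setting of Proposition 1 gives the exact extent of [8, Theorem 4], where arbitrary data are allowed.

**Theorem 2** *Let $S$ be a nonempty set with a schedule. Every r.e. class with common domain $S$ is approximately inferable from arbitrary data if and only if $S\cap[-m,m]$ is a finite union of cells and rational points that can be computed from $m$.*

**Proof.** ($\Leftarrow$) We can compute $J\cap S$ for every cell $J$, so the test applies to every datum. Output the first enumerated algorithm that passes on all data read so far. An algorithm for the target always passes. Hence the guesses fit the data and converge, and the limit is correct by Lemma 4.

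($\Rightarrow$) Apply Proposition 1 in setting (II), with $i=0$. Consider only data of $h_0$ whose cells belong to $L(S)$. There is a finite sequence $\tau$ of these data such that $\mathcal M(\tau)$ computes an extension of $h_0$ and $\mathcal M(\tau w)=\mathcal M(\tau)$ for each such datum $w$. Otherwise we could interleave wrong guesses or changes of guess with a list of all these data, as in the preceding proof.

Proposition 1 now gives $S\cap\operatorname{int}J\subseteq C_{0,t(0,\tau,J)}$ for every $J\in L(S)$. Given $m$, find a $J\in L(S)$ whose interior contains $[-m,m]$. Then $S\cap[-m,m]=C_{0,t(0,\tau,J)}\cap[-m,m]$. □

In particular, the passage to inner data made before [8, Theorem 7] cannot be omitted for any interval that is not closed.

## 5 Inference from Arbitrary Data

Arbitrary data tell us which open intervals meet the domain. The relevant condition is therefore expressed in terms of $L(S)$.

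**Definition 6** *A certificate for $i$ consists of a finite set $F\subseteq L(S_i)$ and an index of an r.e. set $E$ of finite sets of cells, such that:*

- (C1) *No member of $E$ is a subset of $L(S_i)$.*
- (C2) *If $F\subseteq L(S_j)$ and $S_j\not\subseteq S_i$, then some member of $E$ is a subset of $L(S_j)$.*

*The sequence $\mathcal S$ has certificates in the limit if there is a recursive map $(i,n)\mapsto(F_{i,n},E_{i,n})$, with $E_{i,n}$ given by an index, which for each $i$ is eventually constant and equal to a certificate for $i$.*

**Theorem 3** *For a domain sequence $\mathcal S$, the following statements are equivalent:*

1. *Every r.e. class over $\mathcal S$ is inferable in the limit from arbitrary data.*
2. *Every r.e. class over $\mathcal S$ is inferable with bounded error from arbitrary data.*
3. *$\mathcal S$ has certificates in the limit.*

**Proof.** The implication (1 $\Rightarrow$ 2) is immediate.

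(3 $\Rightarrow$ 1) Let $w_1,w_2,\dots$ be a presentation of $h=h_{j,l}$. Let $L_n$ consist of the cells of code at most $n$ whose interior contains the cell of one of $w_1,\dots,w_n$. These sets increase and have union $L(S_j)$.

In round $n$, consider the triples $(i,k,m)$ with entries at most $n$. Reject a triple permanently in each of the following cases:

- $(F_{i,n},E_{i,n})$ differs from $(F_{i,m},E_{i,m})$.
- Some member of $E_{i,m}$ enumerated within $n$ steps is a subset of $L_n$.
- $h_{i,k}$ fails on one of $w_1,\dots,w_n$ whose cell lies in $C_{i,n}$.

Output $\mathcal A_{i,k}$ for the unrejected triple of least code with $F_{i,m}\subseteq L_n$. If there is none, output $\mathcal A_{0,0}$.

For large $m$, the triple $(j,l,m)$ is never rejected and satisfies $F_{j,m}\subseteq L(S_j)$. Hence the machine settles on the triple $(i,k,m)$ of least code that is never rejected and satisfies $F_{i,m}\subseteq L(S_j)$. By the first rule, $(F_{i,m},E_{i,m})$ is a certificate for $i$. By the second rule and (C2), $S_j\subseteq S_i$. By the third rule and Lemma 4, $h_{i,k}$ extends $h$.

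(2 $\Rightarrow$ 3) For each $e$ and $i$ we construct a new function $d_{e,i}$ on $S_i$ by Lemma 2. Write $C_s=C_{i,s}$ and start with $g_0=0$.

Call a pair $(J,K)$ *anchored at stage $s$* if some cell $J'\subseteq J\cap C_s$ satisfies $g_s(J')\subseteq K$. Such a $J'$ is an *anchor*. This property is decidable, persists at later stages, and implies that $(J,K)$ is a datum of $d_{e,i}$.

The construction runs in phases. A phase starts with a sequence $\tau$ of anchored pairs, a set $F$ consisting of one anchor for each of them, and no traps. In the first phase $\tau$ and $F$ are empty. The *tasks* of a phase are the pairs $(j,B)$ such that $F\subseteq L(S_j)$ and $B$ is a cell in $S_j$. They form an infinite r.e. set and are treated one at a time. Stage $s$ has three steps.

*Step 1.* Let $(j,B)$ be the first task of the phase not yet completed. Look for a finite sequence $\rho$ with these two properties:

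- Each pair $(J,K)$ in $\rho$ satisfies $J\subseteq C_{j,s}$ and $g_s(J)\subseteq K$.
- $\mathcal M_e(\tau\rho)$ is a program that returns values on finitely many cells covering $B$.

All codes and running times in this search are bounded by $s$. If it succeeds, let $u$ be the largest right end point of the returned values, set a trap $(\rho,B,u+s)$, and declare the task completed.

*Step 2.* Consider the traps $(\rho,B,v)$ of the phase that have not yet sprung and for which $\operatorname{int}B$ meets $C_{s+1}\setminus C_s$. Choose pairwise disjoint cells in these intersections. Make their total length smaller than the measure of $J\cap C_{s+1}$ whenever this measure is positive and $J$ is a cell of the sequence $\rho$ of any trap of the phase. Obtain $g_{s+1}$ by placing the corresponding peaks $v$ on the chosen cells. These traps have now sprung.

*Step 3.* Suppose that a sprung trap $(\rho,B,v)$ has all pairs of $\rho$ anchored at stage $s+1$. Choose one such trap and start a new phase. Its sequence is $\tau\rho$, followed by all pairs $(J,K)$ of code at most $s$ with $J\subseteq C_{s+1}$ and $g_{s+1}(J)\subseteq K$.

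Let $\mathcal U$ consist of all $d_{e,i}$ and all restrictions of polygons to the sets $S_i$. Choose $e$ such that $\mathcal M_e$ infers $\mathcal U$ with bounded error, and fix $i$.

*There is a last phase.* Otherwise the sequences $\tau$ grow to a presentation of $d_{e,i}$. Consider a trap $(\rho,B,u+t)$, set at stage $t$, that ends a phase. The sequence $\tau\rho$ is an initial segment of this presentation. Any function computed by $\mathcal M_e(\tau\rho)$ is at most $u$ on $B$, whereas $d_{e,i}$ takes the value $u+t$ in $B$. As the phases go on, both $t$ and the length of $\tau\rho$ tend to infinity. This contradicts inference with bounded error.

*Every task of the last phase is completed.* Suppose that $(j,B)$ is the first one that is not. Then only finitely many traps are set. Each springs at most once, so $g_s$ is eventually a fixed polygon $g$. All anchors in $F$ meet $S_j$, so $\tau$ consists of data of $g|S_j$.

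Continue $\tau$ by all pairs with $J\subseteq S_j$ and $g(J)\subseteq K$. This gives a presentation of $g|S_j\in\mathcal U$. Along it, some guess $\mathcal M_e(\tau\rho)$ computes a function defined on $B$. By Lemma 1, Step 1 succeeds at a sufficiently late stage, a contradiction.

We associate an r.e. set $E$ with each phase. For each trap $(\rho,B,v)$ set during the phase, say at stage $t$, and each cell $B'\subseteq B\setminus C_t$, put into $E$ the set consisting of $B'$ and the cells of $\rho$. We show that the pair $(F,E)$ of the last phase is a certificate for $i$.

For (C2), let $F\subseteq L(S_j)$ and $x\in S_j\setminus S_i$. Choose a cell $B$ with $x\in B\subseteq S_j$. The task $(j,B)$ produces a trap at some stage $t$. Since $x\notin C_t$, the set $B\setminus C_t$ contains a cell $B'$. All cells in the corresponding member of $E$ lie in $S_j$, and hence belong to $L(S_j)$.

For (C1), suppose that the member given by $(\rho,B,v)$, $t$ and $B'$ is a subset of $L(S_i)$. Then $\operatorname{int}B$ contains a point of $S_i\setminus C_t$, so the trap springs. Let $(J,K)$ occur in $\rho$, so that $g_t(J)\subseteq K$. Let $r\ge t$ be least such that $\operatorname{int}J$ meets $C_r$.

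If $r=t$, the pair is anchored at stage $t$. If $r>t$, all changes at stages $t,\dots,r-2$ take place in $C_{r-1}$, which misses $\operatorname{int}J$. Hence $g_{r-1}=g_t$ on $J$. The set $J\cap C_r$ has positive measure, so by the length restriction in Step 2 it contains a cell left unchanged at stage $r-1$. This cell is an anchor.

Thus all pairs of $\rho$ become anchored, and Step 3 ends the last phase. This contradiction proves (C1).

Finally, let $(F_{i,n},E_{i,n})$ be the pair of the phase current at stage $n$, using one fixed index for each phase. This map is recursive and converges to a certificate for every $i$. □

**Example 2** *Let $a\in(0,1)$ be the limit of a recursive increasing sequence of rationals. Put $S_0=(0,a)$ and $S_i=(0,1)$ for $i>0$. Every r.e. class over this sequence is inferable in the limit from arbitrary data. All these classes are approximately inferable from inner data if and only if $a$ is a recursive real.*

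For the first assertion take $F=\emptyset$ in every certificate. Use $E=\{\{J\}\}$ with a fixed cell $J\subseteq(a,1)$ for $i=0$, and $E=\emptyset$ for $i>0$.

If $a$ is recursive, Example 1 gives a fence. Conversely, let $(W_i)$ be a fence. By (F2), there is a cell $[c,d]\subseteq(0,a)$ such that no cell of $W_0$ lies between $[c,d]$ and $(0,a)$. Together with (F1), this shows for rational $r\in[d,1)$ that $r\ge a$ if and only if $[c,r]\in W_0$. Hence $a$ can also be approximated recursively from above, and so it is recursive.

## 6 Rational Domains

A *rational domain* is a nonempty finite union of nondegenerate intervals whose end points are rational or infinite. Each finite end point may be included or excluded. Such sets have finite descriptions, from which inclusion is decidable.

Let $\mathcal D$ be a nonempty family of rational domains given by an r.e. set of descriptions. We consider r.e. classes whose members have domains in $\mathcal D$. The enumeration of a class supplies only algorithms, and does not say which domain each of them has.

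**Theorem 4** *Consider the following conditions on $\mathcal D$.*

- (A) *Each $D\in\mathcal D$ contains a figure $Z$ such that no $D'\in\mathcal D$ satisfies $Z\subseteq D'\subsetneq D$.*
- (B) *For each $D\in\mathcal D$ there is a finite $F\subseteq L(D)$ such that every $D'\in\mathcal D$ with $F\subseteq L(D')$ and $D'\subseteq\operatorname{cl}D$ is contained in $D$.*

*Then the following statements hold.*

1. *If (A) holds, every r.e. class with domains in $\mathcal D$ is approximately inferable from inner data.*
2. *If (A) fails, some such class is not inferable from inner data even with bounded error.*
3. *Every such class is inferable in the limit from arbitrary data if and only if (A) and (B) hold.*

**Proof.** (1) Let $(S_i)$ be the domain sequence of the class. Given $i$, enumerate the pairs $(D,Z)$ in which $D\in\mathcal D$ and $Z$ is a figure contained in $D\cap S_i$. Discard a pair on finding a $D'\in\mathcal D$ with $Z\subseteq D'\subsetneq D$, or an $s$ with $C_{i,s}\not\subseteq D$.

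By (A), some pair is never discarded. Any such pair satisfies $Z\subseteq S_i\subseteq D$, and hence $D=S_i$. Taking the first pair not discarded within $n$ steps, we compute descriptions $D_{i,n}$ that settle on a description of $S_i$. Put
$$W_i=\{G\mid G\not\subseteq D_{i,n}\text{ for some }n\ge\#G\}.$$
This set contains every figure not contained in $S_i$, and only finitely many figures contained in $S_i$. So $(W_i)$ is a fence, and Theorem 1 applies.

(2) Let (A) fail at $D$. For each $e$ we construct a function $d_e$. We maintain a growing figure $X\subseteq D$, a polygon $g$ that is never changed on the current $X$, and a sequence $\tau$ of inner data of $g|X$. Initially $X$ and $\tau$ are empty and $g=0$. Round $m=1,2,\dots$ runs as follows.

Find a $D'\in\mathcal D$ with $X\subseteq D'\subsetneq D$, and a cell $B\subseteq D$ with $B\not\subseteq D'$. Search for a sequence $\rho$ of pairs with $J\subseteq D$ and $g(J)\subseteq K$ such that the program $\mathcal M_e(\tau\rho)$ returns values on finitely many cells covering $B$. During the search, add the cells contained in $D'$ to $X$ one by one.

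If the search succeeds, let $u$ be the largest right end point of the returned values. Place a peak $u+m$ on a cell in $B\setminus X$ that contains no midpoint of a cell of $\rho$. The pairs of $\rho$ remain data of $g$. Add to $X$ the cell $B$, the cells of $\rho$, and all cells in $D$ of code at most $m$. Replace $\tau$ by $\tau\rho$, followed by all pairs of code at most $m$ with $J\subseteq X$ and $g(J)\subseteq K$. This ends the round.

If some search never ends, the figures $X$ form a schedule of the current $D'$. Otherwise they form a schedule of $D$. So Lemma 2 gives a function $d_e$ with domain in $\mathcal D$, uniformly in $e$.

Consider the r.e. class consisting of all $d_e$ and all restrictions of polygons to $D$. Suppose that $\mathcal M_e$ infers it from inner data with bounded error. In each round, $\tau$ followed by all pairs allowed in $\rho$ is an inner presentation of $g|D$. Hence each search succeeds, by Lemma 1. The sequences $\tau$ therefore grow to an inner presentation of $d_e$. Any function computed by the guess found in round $m$ differs from $d_e$ by at least $m$ at a point of $B$. This is a contradiction.

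(3) Assume (A) and (B). By the proof of (1), a description of $D=S_i$ is computable in the limit from $i$. The failure of a finite set $F\subseteq L(D)$ to satisfy (B) is an r.e. property. So a suitable $F$ is also computable in the limit. Let $E$ consist of the singletons $\{J\}$ with $J\cap\operatorname{cl}D=\emptyset$.

Condition (C1) is clear. If $F\subseteq L(S_j)$ and $S_j\not\subseteq D$, then $S_j\not\subseteq\operatorname{cl}D$ by (B). Hence $S_j$ contains a cell disjoint from $\operatorname{cl}D$, which proves (C2). Now Theorem 3 applies.

Conversely, assume that every such class is inferable in the limit from arbitrary data. Then (A) holds by (2). An enumeration of $\mathcal D$ is a domain sequence, so by Theorem 3 each $D\in\mathcal D$ has a certificate $(F,E)$. Suppose that $D'\in\mathcal D$ satisfies $F\subseteq L(D')$ and $D'\subseteq\operatorname{cl}D$. Then $L(D')\subseteq L(D)$, so no member of $E$ is a subset of $L(D')$. By (C2), $D'\subseteq D$. This proves (B). □

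**Example 3** *The family of all nonempty figures satisfies (A) with $Z=D$ and (B) with $F=\emptyset$. The family of all bounded open rational intervals violates (A).*

*The family $\{(0,1),[0,1]\}$ satisfies (A), but violates (B) at $(0,1)$. By Theorems 3 and 4, some r.e. class with only these two domains cannot be inferred from arbitrary data even with bounded error. Every r.e. class with these two domains is nevertheless approximately inferable from inner data.*

## 7 Concluding Remarks

Theorems 1 and 3 give the weakest hypotheses on a sequence of domains under which enumerability guarantees inferability. A particular class may of course be inferable for other reasons, for example because its values reveal an algorithm. Examples 2 and 3 show that neither hypothesis implies the other.

Hirowatari and Arikawa [9] showed that their consistent and ordinary criteria coincide on a fixed closed rational interval. Example 2 shows that fitting the data becomes a real restriction for r.e. classes as soon as two open intervals are allowed. Example 3 places a negative result like that of [9] on just two rational intervals, and strengthens it to inference with bounded error.

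Our certificates are related to the characterizations of language learning by Angluin [1] and by de Jongh and Kanazawa [6], and to the use of locally closed sets in topological learning theory [3]. Those results concern the identification of the presented object itself. Our machines need not identify the domain, since any extension of the target is accepted. The necessity proofs above recover information about the domains from a machine that is only required to succeed on function values.

Two cases remain open for general domain sequences. One is inference in the limit from inner data, which Theorem 4 settles for enumerable families of rational domains. The other is approximate inference from arbitrary data, which Theorem 2 settles for a common domain.
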